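\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cp}[1]{\llbracket #1\rrbracket}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ninf}[1]{\|#1\|_{\infty}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\Us}{U_\star}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\row}{row}

\title{Exact tensor completion with an overestimated rank\\ by Riemannian preconditioned gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

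\begin{document}
\maketitle

\begin{abstract}
We prove that Riemannian preconditioned gradient descent on the polyadic decomposition completes a low-rank tensor exactly when the rank parameter $R$ is overestimated, without regularization, projection or resampling during the iterations. The target is any incoherent $n\times\dots\times n$ tensor of order $k\geq3$ with Tucker ranks at most $r$ and condition number $\kappa$. From a randomized spectral initial point, $O(\kappa^2(\mu rn)^{k/2}\log n)$ entries suffice for every $R\geq2r^{k-1}$, as long as $R$, $\kappa$ and the coherence $\mu$ stay below a small power of $n$. This sample size does not depend on $R$, and the linear convergence rate depends only on $k$. Recovery holds although the objective has wrong completions among its global minimizers. The proof identifies a family of exact decompositions in which one factor carries a large random component that is invisible in the tensor and restores local identifiability. For third-order tensors we also prove exact recovery from a data-independent Gaussian initial point, with $n^{2+\gamma}$ entries for any fixed $\gamma>0$ and a prescribed stepsize sequence.
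\end{abstract}

\section{Introduction}\label{sec:intro}
Tensor completion asks for the missing entries of a multidimensional array that is known to have low rank. A common approach fits a polyadic decomposition with $R$ terms to the observed entries. The parameter $R$ must be fixed in advance, while the CP rank of the target is unknown and hard to compute. In practice one therefore overestimates it.

Dong, Gao, Guan and Glineur~\cite{DGGG} proposed to do the fitting by gradient descent in a Riemannian metric, built from the diagonal blocks of the Hessian and shifted by a multiple $\delta$ of the identity. For the regularized problem they proved convergence to a stationary point. Their experiments show much more: with no regularization and with $R$ overestimated, the method quickly recovers tensors of low Tucker rank to high accuracy. Even convergence to a global minimizer would not explain this. Once $R$ exceeds the CP rank, a spare term can place any value on an unobserved entry at no cost. In this paper we prove that the method nevertheless finds the right tensor.

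\paragraph{Related work}
Exact recovery in the CP format from about $n^{3/2}$ entries of a third-order tensor was proved by Jain and Oh~\cite{JO} for orthogonal factors and by Cai, Li, Poor and Chen~\cite{CLPC} for nearly orthogonal ones. Liu and Moitra~\cite{LM} allow correlated, linearly independent factors by replacing the Khatri--Rao product in alternating minimization with a Kronecker product. For the Tucker format, see Xia and Yuan~\cite{XY} and the scaled gradient method of Tong et al.~\cite{Tong}. These algorithms use the true rank. For an overestimated CP rank, error bounds are known for penalized estimators~\cite{Fan,CBWW}.

Analyses of overparameterized iterations mostly assume full observation or a restricted isometry property, which entrywise sampling does not have. They cover damped preconditioning for matrices~\cite{ZFZ,XSCM}, Riemannian methods with an overestimated Tucker rank~\cite{LZ}, and CP decomposition by a variant of gradient descent~\cite{WWLMG} or by alternating least squares with $O(r^2)$ terms~\cite{ASV}. For overparameterized matrix completion, Ma and Fattahi~\cite{MF} reach an accuracy set by the size of the initial point. We know of no earlier exact recovery theorem for unregularized polyadic completion of general low-rank tensors with an overestimated rank.

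Several of our ingredients have precedents. Spanning a Kronecker product with about $r^2$ columns is central in~\cite{LM,ASV}. For matrices, unequal treatment of the two factors yields linear convergence under overparameterization~\cite{WK,XDD}. Our spectral step follows~\cite{MS,XY}, and the use of a small initial point as a power method comes from~\cite{SS}.

\paragraph{Contributions}
We introduce \emph{one-sided} decompositions, in which all factors but one lie in the Tucker subspaces of the target. Near such a decomposition every global minimizer is the true completion. This fails near the more obvious decompositions, whose factors all lie in those subspaces.

Our main result, Theorem~\ref{thm:main}, shows that the iteration of~\cite{DGGG} with stepsize $1/k$ and a randomized spectral initial point recovers the target exactly. The squared error decays like $(1-\frac1{6k})^t$, whatever the condition number and the amount of overestimation. The initialization uses no rank other than $R$. Nothing is assumed about CP factors of the target, and the required $R$ is optimal up to a factor $2k$ when the Tucker ranks are equal.

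Theorem~\ref{thm:gauss} removes the spectral step for $k=3$. It needs more samples, Gaussian factors of unequal variances, and a bounded number of long initial steps.

The results are asymptotic, and we do not compute the exponent that limits the size of the parameters. They do not cover line minimization or Barzilai--Borwein stepsizes. The values of $R$ in the experiments of~\cite{DGGG} also lie below our threshold.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes the notation and the problem. Section~\ref{sec:alg} describes one-sided decompositions and the algorithm, which Section~\ref{sec:conv} analyzes. Section~\ref{sec:gauss} treats Gaussian initial points, and Section~\ref{sec:concl} concludes. Two probabilistic lemmas are proved in the appendices.

\section{Preliminaries and problem statement}\label{sec:prelim}
The order $k\geq3$ is fixed. For $U=(U^{(1)},\dots,U^{(k)})$ with $U^{(i)}\in\R^{n\times R}$, let $\cp U=\sum_{l}U^{(1)}_{:,l}\otimes\dots\otimes U^{(k)}_{:,l}$. Its mode-$i$ matricization is $\cp U_{(i)}=U^{(i)}K_i(U)^\top$, where $K_i(U)$ is the Khatri--Rao product of the factors other than $U^{(i)}$. We write $J(U)$ for the differential of $U\mapsto\cp U$.

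For a matrix, $\|\cdot\|$ is the spectral norm, $\sigma_j$ the $j$-th largest singular value, $\dagger$ the pseudoinverse and $\row$ the row space. For an $n\times R$ matrix $v$, or a tuple of them, and for a tensor $X$, we use the scaled norms
\[
\ninf v=\sqrt n\,\max\{\text{Euclidean norms of the rows of }v\},\qquad
\ninf X=n^{k/2}\max_\omega|X_\omega| .
\]
Thus $\fro v\leq\sqrt k\ninf v$ and $\ninf v\leq\sqrt n\fro v$.

We use two published inequalities. The \emph{matrix Bernstein inequality}~\cite{Tropp} concerns independent centered $d_1\times d_2$ matrices with $\|X_j\|\leq b$. If $\|\sum\mathbb EX_jX_j^\top\|$ and $\|\sum\mathbb EX_j^\top X_j\|$ are at most $v$, then $\mathbb P(\|\sum X_j\|\geq t)\leq(d_1+d_2)\exp(-t^2/(2v+2bt/3))$. The \emph{Carbery--Wright inequality}~\cite{CW} concerns a polynomial $\psi$ of degree at most $d$ in standard Gaussian variables. If $\mathbb E\psi^2=1$, then $\mathbb P(|\psi|\leq t)\leq Cd\,t^{1/d}$ with an absolute constant $C$.

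\paragraph{Problem statement}
The target $T\in(\R^n)^{\otimes k}$ is nonzero and has Tucker rank $(r_1,\dots,r_k)$. Put
\[
r=\max_ir_i,\qquad D=r_2\cdots r_k\geq r .
\]
Let $\W_i$ be the column space of $T_{(i)}$, with orthonormal basis $W_i\in\R^{n\times r_i}$. The \emph{core} of $T$ is its array of coordinates in these bases. We assume that every row of every $W_i$ has squared norm at most $\zeta:=\mu r/n$. Let $\sigma_{\max}$ and $\sigma_{\min}$ be the largest and smallest nonzero singular values among all the $T_{(i)}$, and let $\kappa=\sigma_{\max}/\sigma_{\min}$. Projecting each mode on $\W_i$ shows that
\begin{equation}\label{eq:inc}
\text{rows, columns and entries of $T_{(i)}$ have squared norms at most }\ \sigma_{\max}^2\zeta,\ \sigma_{\max}^2\zeta^{k-1},\ \sigma_{\max}^2\zeta^k .
\end{equation}

Each index belongs to the sample $\Omega$ independently with probability $p$, and $\PO$ sets the other entries to zero. With $\|X\|_\Omega=p^{-1/2}\fro{\PO X}$, the objective is
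\[
f(U)=\tfrac12\|\cp U-T\|_\Omega^2 .
\]
For $\delta>0$, put $H_i(U)=K_i(U)^\top K_i(U)+\delta I$. The preconditioned metric of~\cite{DGGG} and the associated gradient are
\[
\|\xi\|_U^2=\sum_i\fro{\xi^{(i)}K_i(U)^\top}^2+\delta\fro\xi^2,\qquad
\grad f(U)^{(i)}=p^{-1}\bigl(\PO(\cp U-T)\bigr)_{(i)}K_i(U)H_i(U)^{-1}.
\]
We ask whether $\cp{U_t}\to T$ along the iteration
\begin{equation}\label{eq:rgd}
U_{t+1}=U_t-s_t\grad f(U_t).
\end{equation}

Throughout, $\Lambda$ is any number with
\[
\Lambda\geq\max\{2,\ \log n,\ \mu,\ r,\ R,\ \sigma_{\max},\ 1/\sigma_{\min}\}.
\]
Outside Section~\ref{sec:gauss}, the positive constants $c,C,C_0,C_1$ depend only on $k$. We write $a\lesssim b$ for $a\leq\Lambda^Cb$. A hypothesis $\Lambda\leq n^c$ always refers to a sufficiently small $c$, and in particular it forces $n$ to be large.

\section{Algorithms}\label{sec:alg}
We first determine which decompositions of $T$ the iteration should approach. We then construct an initial point near one of them.

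\subsection{One-sided decompositions}
The following facts constrain any recovery theorem.

\begin{proposition}\label{prop:obst}
\emph{(i)} If $R<r_1\cdots r_k/(r_1+\dots+r_k)$, then for almost every core no $U$ satisfies $\cp U=T$.

\emph{(ii)} If $R>D$ and $\cp U=T$, then some $K_i(U)$ has rank less than $R$.

\emph{(iii)} Let $k=3$ and $R>r_3(r_1+r_2)$, and suppose that some fiber $(a,b,\cdot)$ is unobserved. Let $\cp U=T$, where the columns of each $U^{(i)}$ are nonzero and lie in $\W_i$. Then every neighborhood of $U$ contains a point $U'$ with $f(U')=0$ and $\cp{U'}\neq T$.
\end{proposition}
\begin{proof}
(i) Projecting the factors on the $\W_i$ gives a decomposition of the core. Such cores lie in the image of a polynomial map in $R\sum r_i<\prod r_i$ variables.

(ii) Otherwise $U^{(i)}=T_{(i)}(K_i^\top)^\dagger$ has its columns in $\W_i$ for every $i$. Then $K_1$ has rank at most $D$, a contradiction.

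(iii) Choose $w$ with $\langle w,U^{(3)}_{:,l}\rangle\neq0$ for all $l$. The bilinear form $\sum_lx_ly_l\langle w,U^{(3)}_{:,l}\rangle$ on $\R^R$ is nondegenerate. The dimensions of $\ker K_1$ and $\ker K_2$ add up to more than $R$, so the form is nonzero at some $x\in\ker K_1$, $y\in\ker K_2$. Add $\tau e_ax^\top$ to $U^{(1)}$ and $\tau e_by^\top$ to $U^{(2)}$. The tensor changes by $\tau^2e_a\otimes e_b\otimes\sum_lx_ly_lU^{(3)}_{:,l}$, which is nonzero and vanishes on $\Omega$.
\end{proof}

By (i), equal Tucker ranks require $R\geq r^{k-1}/k$. By (ii), the metric with $\delta=0$ is singular at every exact decomposition once $R>D$. Part (iii) applies when $|\Omega|\ll n^2$, since most fibers are then unobserved. We therefore let one factor leave its subspace.

\begin{definition}
A point $\Us$ with $\cp\Us=T$ is a \emph{one-sided decomposition} if the columns of $\Us^{(i)}$ lie in $\W_i$ for all $i\geq2$ and
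\[
\sigma(\Us):=\min\{\sigma_D(K_1(\Us)),\ \sigma_R(K_2(\Us)),\dots,\sigma_R(K_k(\Us))\}>0 .
\]
\end{definition}

For $R>D$ the matrix $K_1$ has a kernel, and the first factor can carry any component along that kernel without changing the tensor. This component does enter $K_2,\dots,K_k$. We will use it to give them full column rank, so that moving any other factor out of its subspace changes the tensor at first order.

\begin{definition}
Let $X^{(i)}\in\R^{r_i\times R}$ for $2\leq i\leq k$. Let $\tilde K$ be their Khatri--Rao product, $\tilde K_i$ the product with $X^{(i)}$ omitted, and $\Pi$ the orthogonal projector on $\ker\tilde K$. The family is \emph{$\nu$-rigid} if $\sigma_D(\tilde K)\geq1/\nu$ and, for all $i\geq2$ and $v\in\R^R$,
\[
\|X^{(i)}\|\leq\nu,\qquad\dist(v,\row X^{(i)})\leq\nu\,\fro{\tilde K_i\diag(v)\Pi}.
\]
\end{definition}

\begin{lemma}\label{lem:margin}
Let $(X^{(i)})$ be $\nu$-rigid, and let $\Xi\in\R^{n\times R}$ satisfy
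\begin{equation}\label{eq:xi}
\|\Xi\|\leq2,\qquad\sigma_R\bigl((I-W_1W_1^\top)\Xi\bigr)\geq\tfrac12 .
\end{equation}
Define $\Us^{(i)}=W_iX^{(i)}$ for $i\geq2$, let $K_1$ be their Khatri--Rao product, and put
\begin{equation}\label{eq:ustar}
\Us^{(1)}=T_{(1)}(K_1^\top)^\dagger+\Xi\Pi .
\end{equation}
Then $\Us$ is a one-sided decomposition. Both $\fro\Us$ and $1/\sigma(\Us)$ are bounded by a polynomial in $\nu,R,\sigma_{\max},1/\sigma_{\min}$ that depends only on $k$.
\end{lemma}
\begin{proof}
The matrix $K_1$ has the same kernel and nonzero singular values as $\tilde K$. Its range is therefore $\bigotimes_{i\geq2}\W_i$, which contains the rows of $T_{(1)}$. Hence $\Us^{(1)}K_1^\top=T_{(1)}$, and $\fro\Us$ is bounded as claimed.

Fix $i\geq2$ and $v\in\R^R$, and let $\eta=\|K_i(\Us)v\|=\fro{\Us^{(1)}\diag(v)\tilde K_i^\top}$. Multiplying on the left by $I-W_1W_1^\top$ removes the first term of~\eqref{eq:ustar} and gives $\fro{\Pi\diag(v)\tilde K_i^\top}\leq2\eta$. By rigidity, $v=X^{(i)\top}w+v'$ with $\|v'\|\leq2\nu\eta$. Since $K_i(\Us)X^{(i)\top}w=T_{(i)}^\top W_iw$, we have
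\[
\sigma_{\min}\|w\|\leq\eta+2\nu\eta\|K_i(\Us)\| .
\]
So $\|v\|$ is at most $\eta$ times a polynomial in the stated quantities.
\end{proof}

Random factors are rigid. The proof is in Appendix~\ref{app:rigid}.

\begin{lemma}\label{lem:rigid}
Let $R\geq2D$. Let the columns of all the $X^{(i)}$ be independent, those of $X^{(i)}$ having law $\mathcal N(0,S_i)$ with $\|S_i\|,\|S_i^{-1}\|\lesssim1$. With probability at least $1-\Lambda^{-2}$, the family is $\nu$-rigid with $\nu\lesssim1$.
\end{lemma}

\subsection{The algorithm and its initial point}
Define $p'\geq p/3$ by $(1-p')^3=1-p$. We can write $\Omega=\Omega_1\cup\Omega_2\cup\Omega_3$ with independent samples $\Omega_a$ of rate $p'$. To do so, draw for each observed index three Bernoulli$(p')$ variables conditioned not to be all zero. Put $Y_a=\mathcal P_{\Omega_a}T/p'$ and $Y=\PO T/p$.

\begin{algo}\label{alg}
The input is $\PO T$, $p$, $R$ and $\delta$.
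\begin{enumerate}
\item For each $i$, let $Q_i\in\R^{n\times R}$ hold $R$ leading left singular vectors of $(Y_1)_{(i)}(Y_2)_{(i)}^\top$. Set to zero its rows of norm larger than $n^{-3/8}$.
\item For $i\geq2$, let $U_0^{(i)}=(Y_3)_{(i)}\bigl(\bigotimes_{j\neq i}Q_j\bigr)G_i$, with independent standard Gaussian $G_i\in\R^{R^{k-1}\times R}$.
\item Draw $\Xi\in\R^{n\times R}$ with independent $\mathcal N(0,1/n)$ entries. With $K=K_1(U_0)$ and $\delta_0=n^{-1/12}$, let
\[
U_0^{(1)}=(Y_{(1)}K+\delta_0\Xi)(K^\top K+\delta_0I)^{-1}.
\]
\item Run~\eqref{eq:rgd} on the whole sample $\Omega$ with $s_t=1/k$.
\end{enumerate}
\end{algo}

Step 1 returns subspaces that are too large, and step 2 filters out their spurious directions. Step 3 approximates~\eqref{eq:ustar}. One iteration costs $O(|\Omega|R+nR^2)$ operations~\cite{DGGG}.

\section{Convergence analysis}\label{sec:conv}
We prove convergence near a one-sided decomposition in Proposition~\ref{prop:local}. We then show that Algorithm~\ref{alg} starts close enough, which gives Theorem~\ref{thm:main}.

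\subsection{Sampling estimates}
Let $\Xi$ be as in Algorithm~\ref{alg}, independent of $\Omega$. Put $\W_1'=\W_1+\operatorname{range}\Xi$ and $\W_i'=\W_i$ for $i\geq2$. A tuple $v$ is \emph{adapted} if the columns of each $v^{(i)}$ lie in $\W_i'$. Let $\mathcal L$ be the sum over $i$ of the spaces $\W_1'\otimes\dots\otimes\R^n\otimes\dots\otimes\W_k'$, with $\R^n$ in position $i$. It contains the range of $J(v)$ for every adapted $v$.

\begin{lemma}\label{lem:sample}
Let $p\geq n^{-k/2}$ and $\Lambda\leq n^c$. With probability at least $1-1/n$:
\begin{enumerate}
\item[(a)] \eqref{eq:xi} holds, and the projector on each $\W_i'$ has diagonal entries $\lesssim1/n$;
\item[(b)] each slice, in each mode, contains at most $2pn^{k-1}$ elements of $\Omega$;
\item[(c)] $\varepsilon:=\|P_{\mathcal L}(p^{-1}\PO-I)P_{\mathcal L}\|\lesssim n^{-1/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Standard Gaussian bounds give~\eqref{eq:xi} and $\ninf\Xi\lesssim1$. The rows of $(I-W_1W_1^\top)\Xi$ then have norm $\lesssim n^{-1/2}$, and (a) follows. Part (b) is Chernoff's bound, since $pn^{k-1}\geq\sqrt n$. For (c) we argue as in~\cite{CR}. The projectors on the $k$ summands of $\mathcal L$ commute, so their sum dominates $P_{\mathcal L}$, and $\|P_{\mathcal L}e_\omega\|^2\lesssim n^{1-k}$. Apply the matrix Bernstein inequality, conditionally on $\Xi$, with $b,v\lesssim n^{1-k}/p\leq n^{-1/2}$.
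\end{proof}

We work on this event. By (a), adapted tuples satisfy $\ninf v\lesssim\fro v$. An entry of $\cp v$ is at most the product of the norms of the corresponding rows. With (b), this gives for all tuples $v$, tensors $X$ and modes $i$
\begin{gather}
\ninf{\cp v}\leq\prod_j\ninf{v^{(j)}},\qquad
\max\{\fro{\cp v},\|\cp v\|_\Omega\}\leq\sqrt2\,\fro{v^{(i)}}\prod_{j\neq i}\ninf{v^{(j)}},\label{eq:b1}\\
\ninf{p^{-1}(\PO X)_{(i)}K_i(v)}\leq2\ninf X\prod_{j\neq i}\ninf{v^{(j)}}.\label{eq:b2}
\end{gather}
The bound~\eqref{eq:b2} also holds with the identity in place of $p^{-1}\PO$. If $X\in\bigotimes_j\W_j'$, then $X$ restricted to any one slice lies in $\mathcal L$. For adapted $v$, applying (c) slice by slice thus gives
\begin{equation}\label{eq:b3}
\ninf{((p^{-1}\PO-I)X)_{(i)}K_i(v)}\leq\varepsilon\ninf X\|K_i(v)\| .
\end{equation}

\subsection{Convergence near a one-sided decomposition}
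In this subsection $\Us$ is an adapted one-sided decomposition, which may depend on $\Omega$. We put $\sigma=\sigma(\Us)$ and $\theta=\sigma^2/(\sigma^2+\delta)$, and we assume
\begin{equation}\label{eq:A}
\max\{\fro\Us,\ 1/\sigma,\ \delta,\ 1/\delta\}\leq\Lambda\leq n^c .
\end{equation}
In particular $\ninf\Us\lesssim1$ and $1/\theta\lesssim1$.

\begin{lemma}\label{lem:pl}
There is $C_1$ with the following property. Let $\ninf{U-\Us}\leq\varrho:=\Lambda^{-C_1}$, $E=\cp U-T$ and $g=\grad f(U)$. Then
\[
\tfrac13\fro E^2\leq f(U)\leq\tfrac23\fro E^2,\qquad
\|g\|_U^2\geq\theta f(U),\qquad
f(U-g/k)\leq f(U)-\tfrac1{3k}\|g\|_U^2 .
\]
\end{lemma}
\begin{proof}
Let $\iota$ denote a number, different at each occurrence, with $|\iota|\lesssim\varrho+n^{-1/4}$. The implied exponents do not depend on $C_1$, so $\iota$ is as small as needed for large $C_1$ and small $c$. By multilinearity and~\eqref{eq:b1},
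\begin{equation}\label{eq:lip}
\fro{(J(U')-J(\Us))\xi}+\|(J(U')-J(\Us))\xi\|_\Omega\leq\iota\fro\xi
\quad\text{whenever }\ninf{U'-\Us}\lesssim\varrho .
\end{equation}

We first construct an exact decomposition $\bar U$ near $U$. For $i\geq2$ let $\bar U^{(i)}=W_iW_i^\top U^{(i)}$, so that $\ninf{\bar U^{(i)}-\Us^{(i)}}\lesssim\varrho$. The matrix $\bar K=K_1(\bar U)$ satisfies $\sigma_D(\bar K)\geq(1-\iota)\sigma$, so its range is all of $\bigotimes_{i\geq2}\W_i$. Put
\[
\bar U^{(1)}=U^{(1)}-(U^{(1)}\bar K^\top-T_{(1)})(\bar K^\top)^\dagger .
\]
Then $\cp{\bar U}=T$. By~\eqref{eq:b1}, the rows of $U^{(1)}\bar K^\top-T_{(1)}$ have norm $\lesssim\varrho/\sqrt n$. Hence $\ninf{\bar U-\Us}\lesssim\varrho$.

Let $u=U-\bar U$. The rows of $u^{(1)}$ lie in $\row\bar K$, and for $i\geq2$ the columns of $u^{(i)}$ are orthogonal to $\W_i$. For $i\geq2$, the $i$-th term of $J(\bar U)u$ thus lies in $\W_i^\perp$ in mode $i$, where all the other terms lie in $\W_i$. The $k$ terms are therefore orthogonal, and
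\[
e^2:=\fro{J(\bar U)u}^2=\sum_i\fro{u^{(i)}K_i(\bar U)^\top}^2\geq(1-\iota)\sigma^2\fro u^2 .
\]
Now $E=\int_0^1J(\bar U+\tau u)u\,d\tau$. By~\eqref{eq:lip}, each of $E$, $J(U)u$ and $J(\bar U)u$ is within $\iota e$ of $J(\Us)u$ in both norms. The last tensor lies in $\mathcal L$, where the two norms agree up to a factor $1+\iota$. Consequently
\[
\fro E^2=(1+\iota)e^2,\quad 2f(U)=(1+\iota)e^2,\quad \mathrm Df(U)[u]=(1+\iota)e^2,\quad \|u\|_U^2\leq(1+\iota)e^2/\theta .
\]
The first claim follows. So does the second, because $\mathrm Df(U)[u]\leq\|g\|_U\|u\|_U$.

For the third claim, \eqref{eq:b1} and~\eqref{eq:b2} give $\ninf g\lesssim\varrho$, and we have $\fro g\leq\delta^{-1/2}\|g\|_U$. By~\eqref{eq:lip}, the new residual is $E-J(U)g/k+E'$ with $\|E'\|_\Omega\leq\iota\|g\|_U$. The Cauchy--Schwarz inequality gives $\fro{J(U)g}\leq\sqrt k\|g\|_U$. Comparing with $J(\Us)g\in\mathcal L$, we get $\|J(U)g\|_\Omega\leq(\sqrt k+\iota)\|g\|_U$. Finally $\|E\|_\Omega\lesssim\|g\|_U$ by the second claim. Expanding the square yields
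\[
f(U-g/k)\leq f(U)-\Bigl(\frac1k-\frac1{2k}-\iota\Bigr)\|g\|_U^2 .\qedhere
\]
\end{proof}

The lemma requires closeness in every row, whereas descent controls only the Frobenius norm. The next lemma keeps the rows under control until the Frobenius error has dropped by a factor $\sqrt n$.

\begin{lemma}\label{lem:rows}
Let $s_t=1/k$ and $t_0=\lceil3k\theta^{-1}\log n\rceil$. There is $M$ with $1\leq M\lesssim1$ such that, if $\ninf{U_0-\Us}\leq1/(4M^2t_0)$, then $\ninf{U_t-\Us}\leq2M\ninf{U_0-\Us}$ for all $t\leq t_0$.
\end{lemma}
\begin{proof}
Write $J,K_i,H_i$ for the values at $\Us$, and note that $t_0\lesssim1$. By~\eqref{eq:b1} and~\eqref{eq:b2}, for $\ninf v\leq1$,
\begin{equation}\label{eq:taylor}
\ninf{\grad f(\Us+v)-\mathcal Hv}\lesssim\ninf v^2,\qquad
(\mathcal Hv)^{(i)}:=p^{-1}(\PO Jv)_{(i)}K_iH_i^{-1}.
\end{equation}
In the metric at $\Us$, the operator $\mathcal H$ is self-adjoint with quadratic form $\|Jv\|_\Omega^2$. Its spectrum lies in $[0,k(1+\varepsilon)]$. Hence $\mathcal S=I-\mathcal H/k$ satisfies $\fro{\mathcal S^tv}\lesssim\fro v$ for all $t$.

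Split $\mathcal H=\mathcal D+\mathcal O+\mathcal Z$, where
\[
(\mathcal Dv)^{(i)}=v^{(i)}K_i^\top K_iH_i^{-1},\qquad
(\mathcal Zv)^{(i)}=((p^{-1}\PO-I)Jv)_{(i)}K_iH_i^{-1}.
\]
The three parts have the following properties.
\begin{itemize}
\item The operator $I-\mathcal D/k$ multiplies each row by a symmetric matrix with spectrum in $[0,1]$. It is nonexpansive for both $\fro\cdot$ and $\ninf\cdot$.
\item The block $(\mathcal Ov)^{(i)}$ is $\Us^{(i)}$ times an $R\times R$ matrix of norm $\lesssim\fro v$. So $\ninf{\mathcal Ov}\lesssim\fro v$.
\item By~\eqref{eq:b2} and Lemma~\ref{lem:sample}(c), $\ninf{\mathcal Zv}\lesssim\ninf v$ and $\fro{\mathcal Zv}\leq z\fro v$ with $z\lesssim n^{-1/4}$.
\end{itemize}
Let $\mathcal N=(I-\mathcal D/k)-\mathcal Z/k$, and expand $\mathcal N^t$ for $t\leq t_0$ according to the number of factors $\mathcal Z$. The $t+1$ terms with at most one such factor have norm $\lesssim1$ for $\ninf\cdot$. The other terms together have norm at most $\sum_{j\geq2}(t_0z)^j\lesssim n^{-1/2}$ for $\fro\cdot$, and hence norm $\lesssim1$ for $\ninf\cdot$. Thus $\ninf{\mathcal N^tv}\lesssim\ninf v$. The identity
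\[
\mathcal S^t=\mathcal N^t-\frac1k\sum_{\tau<t}\mathcal N^{t-1-\tau}\mathcal O\mathcal S^\tau
\]
now gives $\ninf{\mathcal S^tv}\lesssim\ninf v$ for $t\leq t_0$.

Put $d_t=\ninf{U_t-\Us}$. By~\eqref{eq:taylor} there is $M\lesssim1$ with $d_t\leq Md_0+M\sum_{\tau<t}d_\tau^2$, as long as the earlier $d_\tau$ are at most $1$. Induction gives $d_t\leq Md_0+4M^3t_0d_0^2\leq2Md_0$.
\end{proof}

\begin{proposition}\label{prop:local}
There is $C_0$ such that, if $\ninf{U_0-\Us}\leq\Lambda^{-C_0}$ and $s_t=1/k$, then $U_t$ converges and
\[
\fro{\cp{U_t}-T}^2\leq2\Bigl(1-\frac\theta{3k}\Bigr)^t\fro{\cp{U_0}-T}^2\qquad\text{for all }t\geq0 .
\]
\end{proposition}
\begin{proof}
For large $C_0$, Lemma~\ref{lem:rows} gives $\ninf{U_t-\Us}\leq\varrho/2$ up to time $t_0$. While the iterates stay within $\varrho$ of $\Us$, Lemma~\ref{lem:pl} gives
\[
f(U_t)\leq\Bigl(1-\frac\theta{3k}\Bigr)^tf(U_0),\qquad\|\grad f(U_t)\|_{U_t}^2\leq3kf(U_t).
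\]
The steps taken from such iterates after time $t_0$ therefore satisfy
\[
\sum_{t\geq t_0}\ninf{U_{t+1}-U_t}\lesssim\sqrt n\Bigl(1-\frac\theta{3k}\Bigr)^{t_0/2}\sqrt{f(U_0)}\lesssim\ninf{U_0-\Us}.
\]
For large $C_0$ the sum is less than $\varrho/2$. So the iterates never leave the ball, and their path has finite length. The error bound follows from the first claim of Lemma~\ref{lem:pl}.
\end{proof}

\subsection{Exact recovery}
The next lemma, proved in Appendix~\ref{app:spec}, is the only place where we need more than $p\geq n^{-k/2}$.

\begin{lemma}\label{lem:spec}
Let $R\geq r$, $\Lambda\leq n^c$ and $p\geq C\kappa^2\zeta^{k/2}\log n$ with $C$ large. With probability at least $1-1/n$, we have $\sigma_{r_i}(W_i^\top Q_i)\geq1/2$ for all $i$.
\end{lemma}

\begin{lemma}\label{lem:init}
Suppose in addition that $R\geq2D$. With probability at least $1-1/\Lambda$, the event of Lemma~\ref{lem:sample} holds and there is an adapted one-sided decomposition $\Us$ with
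\[
\fro\Us\lesssim1,\qquad1/\sigma(\Us)\lesssim1,\qquad\ninf{U_0-\Us}\lesssim n^{-1/12}.
\]
\end{lemma}
\begin{proof}
Condition on $\Omega_1,\Omega_2$ satisfying Lemma~\ref{lem:spec}. For $i\geq2$ put $Q_{-i}=\bigotimes_{j\neq i}Q_j$ and $X^{(i)}=W_i^\top T_{(i)}Q_{-i}G_i$. The columns of these matrices are independent Gaussian vectors, whose covariances have eigenvalues in $[4^{1-k}\sigma_{\min}^2,\sigma_{\max}^2]$. Lemmas~\ref{lem:rigid} and~\ref{lem:margin} provide $\Us$ and the first two bounds.

For $i\geq2$ we have $U_0^{(i)}-\Us^{(i)}=(Y_3-T)_{(i)}Q_{-i}G_i$. Each row of $(Y_3-T)_{(i)}Q_{-i}$ is a sum of independent centered vectors. By~\eqref{eq:inc} and the trimming, the Bernstein parameters are
\[
b\leq\sigma_{\max}\zeta^{k/2}n^{-3(k-1)/8}/p'\lesssim n^{-3/4},\qquad
v\leq\sigma_{\max}^2\zeta^kR^{k-1}/p'\lesssim n^{-3/2}.
\]
Outside an event of probability $1/n$, all these rows have norm $\lesssim n^{-3/4}$ and $\|G_i\|\lesssim1$. Hence $\ninf{U_0^{(i)}-\Us^{(i)}}\lesssim n^{-1/4}$.

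Let $K_\star=K_1(\Us)$. Then $\|K-K_\star\|\lesssim n^{-1/4}$, and~\eqref{eq:b2} and~\eqref{eq:b3} give $\ninf{Y_{(1)}K-T_{(1)}K_\star}\lesssim n^{-1/4}$. In the norm $\ninf\cdot$, the factor $U_0^{(1)}$ is thus at distance $\lesssim n^{-1/4}\delta_0^{-2}=n^{-1/12}$ from
\[
(T_{(1)}K_\star+\delta_0\Xi)(K_\star^\top K_\star+\delta_0I)^{-1}.
\]
The singular value decomposition of $K_\star$ shows that this matrix is at distance $\lesssim\delta_0$ from~\eqref{eq:ustar}. The failure probabilities add up to at most $\Lambda^{-2}+3/n\leq1/\Lambda$.
\end{proof}

\begin{theorem}\label{thm:main}
For each $k\geq3$ there are $C,c>0$ with the following property. Suppose that
\[
R\geq2r_2\cdots r_k,\qquad\Lambda^C\leq\delta^{-1}\leq n^c,\qquad pn^k\geq C\kappa^2(\mu rn)^{k/2}\log n .
\]
Then, with probability at least $1-1/\Lambda$, the iterates of Algorithm~\ref{alg} converge to an exact decomposition of $T$, and
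\[
\fro{\cp{U_t}-T}^2\leq\Bigl(1-\frac1{6k}\Bigr)^t\sigma_{\min}^2\qquad\text{for all }t\geq0 .
\]
\end{theorem}
\begin{proof}
Take $\Us$ from Lemma~\ref{lem:init}, whose bounds do not involve $\delta$. For large $C$ we have $\fro\Us\leq\delta^{-1}$ and $\sigma(\Us)^2\geq\delta$. Hence $\theta\geq1/2$, and~\eqref{eq:A} holds with $\delta^{-1}$ in the role of $\Lambda$. For small $c$, the bound $\ninf{U_0-\Us}\lesssim n^{-1/12}$ implies both $\ninf{U_0-\Us}\leq\delta^{C_0}$ and $2\fro{\cp{U_0}-T}^2\leq\sigma_{\min}^2$. Apply Proposition~\ref{prop:local}.
\end{proof}

One may always take $\delta=n^{-c}$, so no tuning to the target is needed. The modes may be reordered so that $r_1$ is the largest Tucker rank. By Lemma~\ref{lem:pl}, an Armijo search with trial stepsize $1/k$ and decrease parameter at most $1/3$ always accepts its first trial, so the theorem covers that rule too.

\section{Gaussian initial points}\label{sec:gauss}
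For $k=3$, the iteration~\eqref{eq:rgd} can reach a one-sided decomposition by itself. For a core $\mathcal G\in\R^{r_1\times r_2\times r_3}$ and $h\in\R^{r_1}$, write $\mathcal G(h)=\sum_ah_a\mathcal G_{a,:,:}$. We assume that
\begin{equation}\label{eq:slice}
\mathcal G(h)\text{ has rank }\min(r_2,r_3)\text{ for some }h .
\end{equation}
This holds for almost every core. It also holds whenever $T$ has a CP decomposition whose factor matrices have full column rank.

\begin{theorem}\label{thm:gauss}
Fix a core $\mathcal G$ of Tucker rank $(r_1,r_2,r_3)$ satisfying~\eqref{eq:slice}. Fix $\mu$, $R\geq2r_2r_3$, $\delta>0$, numbers $\gamma,\epsilon\in(0,1)$ and an even integer $q\geq1+3/\gamma$. For every sufficiently large $L$ there are $C,n_0$ and $\rho<1$ such that the following holds for all $n\geq n_0$, $p\geq n^{\gamma-1}$ and $\Gamma\geq n^C$.

Let $T$ have core $\mathcal G$ and coherence at most $\mu$. Let $U_0$ have independent centered Gaussian entries, with standard deviation $L^{-2}n^{-1/2}$ in the first factor and $L\Gamma^{-q}$ in the other two. Run~\eqref{eq:rgd} with
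\[
s_t=\delta L^2\sqrt n\,\Gamma\quad(t<q),\qquad s_t=1/3\quad(t\geq q).
\]
Then, with probability at least $1-\epsilon$, the iterates converge and $\fro{\cp{U_t}-T}\leq C\rho^t$ for all $t\geq q$.
\end{theorem}
\begin{proof}
Constants may now depend on the fixed quantities. We take $\Lambda=\log n$, so that $\lesssim$ hides powers of $\log n$. Write $U_0^{(1)}=L^{-2}\Xi$. We discard finitely many events of probability $o(1)$, including the failure of Lemma~\ref{lem:sample}.

\emph{Step 1: the long steps form a power method.} For $t\leq q$, write
\[
U_t=(L^{-2}A_t,\ L\Gamma^{t-q}B_t,\ L\Gamma^{t-q}C_t).
\]
For $t<q$, both $\cp{U_t}$ and $\delta H_i(U_t)^{-1}-I$ carry a factor $\Gamma^{-2}$. Up to errors $n^{O(1)}/\Gamma$, the iteration therefore reads
\[
A_{t+1}=A_t,\qquad B_{t+1}=\sqrt n\,Y_{(2)}K_2(A_t,B_t,C_t),\qquad C_{t+1}=\sqrt n\,Y_{(3)}K_3(A_t,B_t,C_t).
\]
Over $q$ steps, all iterates and Lipschitz constants are $n^{O(1)}$. The accumulated error is thus below $n^{-2}$ if the exponent $C$ is large.

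Fix a column $\xi$ of $\Xi$, and let $x_t\in\R^{2n}$ stack the corresponding columns of $B_t$ and $C_t$. The vector $x_0$ is standard Gaussian. Without the errors, $x_q=(\mathbf M+\mathbf Z)^qx_0$. Here $\mathbf M$ and $\mathbf Z$ are the symmetric dilations of the $n\times n$ matrices obtained by contracting $T$ and $Y-T$ with $\sqrt n\,\xi$ in mode $1$. The first matrix is $W_2\mathcal G(h)W_3^\top$, where $h=\sqrt n\,W_1^\top\xi$ is standard Gaussian.

Given $\xi$, the second matrix has independent centered entries. Each has variance $\lesssim n^{-1-\gamma}$ and is a sum of independent terms of size $\lesssim n^{-1/2-\gamma}$. Put $\eta=n^{-\gamma/3}$. Bernstein's inequality gives $\|\mathbf Z\|\leq\eta$. It also gives $|(\mathbf Zy)_a|\leq\eta\|y\|/\sqrt n$, with probability $1-n^{-10}$, for any $y$ independent of row $a$.

We claim that, for each column $w$ of $\diag(W_2,W_3)$ and each $0\leq j\leq q$,
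\begin{equation}\label{eq:loo}
\max_a|(\mathbf Z^jw)_a|\lesssim\eta^j/\sqrt n .
\end{equation}
For $j=0$ this is incoherence. For $j\geq1$ we use a leave-one-out argument, a device also used in~\cite{CLPC}. Let $\mathbf Z_a$ be $\mathbf Z$ with row and column $a$ set to zero, and put $y_l=\mathbf Z_a^lw$. Then
\[
(\mathbf Z^jw)_a=\sum_{l<j}e_a^\top\mathbf Z^{j-1-l}(\mathbf Z-\mathbf Z_a)y_l,\qquad
\|(\mathbf Z-\mathbf Z_a)y_l\|\leq|(\mathbf Zy_l)_a|+\eta|(y_l)_a| .
\]
The vector $y_l$ is independent of row $a$ and has norm at most $\eta^l$, and $(y_l)_a=0$ for $l\geq1$. This proves~\eqref{eq:loo}.

Now expand $(\mathbf M+\mathbf Z)^qx_0$. The term $\mathbf Z^qx_0$ has norm $\lesssim\eta^q\sqrt n\leq\eta/\sqrt n$. Every other term is $\mathbf Z^j\mathbf M\mathbf Px_0$, where $\mathbf P$ is a product containing, say, $j'$ factors $\mathbf Z$. Since $x_0$ is independent of the matrices, $\mathbf M\mathbf Px_0$ is a combination of the vectors $w$ with coefficients $\lesssim\eta^{j'}$. By~\eqref{eq:loo}, all terms other than $\mathbf M^qx_0$ have entries $\lesssim\eta/\sqrt n$. Hence
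\begin{equation}\label{eq:warm}
\ninf{U_q-V_0}\leq n^{-\gamma/4},\qquad V_0=(L^{-2}\Xi,\ LW_2X^{(2)},\ LW_3X^{(3)}).
\end{equation}
The columns of $X^{(2)}$ and $X^{(3)}$ are independent copies $(b_l,c_l)$ of the pair
\[
b=(mm^\top)^{q/2}g,\qquad c=(m^\top m)^{q/2}g',\qquad m=\mathcal G(h),
\]
with $h,g,g'$ independent and standard Gaussian. Their law depends on neither $n$ nor $L$.

\emph{Step 2: rigidity.} By~\eqref{eq:slice}, the real Zariski closure of the set of values of $(b,c)$ is a product $\mathcal V_2\times\mathcal V_3$, in which one factor is the whole space. Each factor is irreducible, being the closure of a polynomial image. Each spans its space, because $\mathcal G$ has Tucker rank $(r_1,r_2,r_3)$.

Almost surely, in a given space of polynomials in $(h,g,g')$ of dimension at most $R$, only zero vanishes at all $R$ sample points. Applied to bilinear forms in $(b,c)$, this shows that $\tilde K$ has rank $D$.

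Suppose that $\tilde K_2\diag(v)\Pi=0$. Then $v_lc_l=N(b_l)c_l$ for all $l$, where the matrix $N(b)$ is linear in $b$. For each pair of coordinates $s,t$, the polynomial $c_t(N(b)c)_s-c_s(N(b)c)_t$ lies in a fixed space of dimension at most $2D$. It vanishes at the sample points, hence on $\mathcal V_2\times\mathcal V_3$. For $b\in\mathcal V_2$, the set $\mathcal V_3$ is therefore covered by the eigenspaces of $N(b)$. Being irreducible, it lies in one of them, and since it spans, $N(b)$ is scalar. By linearity $N(b)=\langle w,b\rangle I$ for some $w$. Almost surely every $c_l\neq0$, so $v\in\row X^{(2)}$.

The same argument applies to mode $3$. Thus the pair is almost surely $\nu$-rigid for some finite $\nu$. Fix a value of $\nu$ that works with probability at least $1-\epsilon/2$.

\emph{Step 3: the fully observed iteration.} Let $V_t$ follow~\eqref{eq:rgd} from $V_0$, with stepsize $1/3$ and the identity in place of $p^{-1}\PO$. All $V_t$ are adapted. Reusing the letters, write $V_t=(L^{-2}A_t,LB_t,LC_t)$ and $E_t=\cp{V_t}-T$. With $K_i$ formed from $(A_t,B_t,C_t)$,
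\begin{align*}
A_{t+1}&=A_t-\tfrac13(E_t)_{(1)}K_1(K_1^\top K_1+\delta L^{-4}I)^{-1},\\
B_{t+1}&=B_t-\tfrac13(E_t)_{(2)}K_2(K_2^\top K_2+\delta L^{2}I)^{-1},
\end{align*}
and likewise for $C_t$. In this step, $O(\cdot)$ is uniform in $n$ and in large $L$.

Suppose that so far $\sigma_D(K_1)\geq1/(2\nu)$ and $\fro{E_t}\leq(7/8)^t\fro{E_0}$. The increments of $A_t$ are at most $\nu\fro{E_t}$, so $\fro{A_{t+1}}=O(1)$. The rows of $(E_t)_{(1)}$ lie in the range of $K_1$, so the update of $A_t$ alone shrinks $\fro{E_t}$ by a factor $5/6$ or better. The increments of $B_t$ and $C_t$ are $O(L^{-2}\fro{E_t})$. For large $L$, both suppositions therefore persist by induction, and $B_t,C_t$ move by $O(L^{-2})$ in total.

Each increment of $A_t$ annihilates the current kernel of $K_1$, whose projector is $\Pi+O(L^{-2})$. Hence
\[
A_\infty\Pi=\Xi\Pi+O(L^{-2}),\qquad A_\infty K_1(A_0,B_0,C_0)^\top=T_{(1)}+O(L^{-2}).
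\]
So $(A_\infty,B_\infty,C_\infty)$ is within $O(L^{-2})$ of the decomposition in Lemma~\ref{lem:margin}. Now fix $L$ large. Then $V_\infty$ is an adapted one-sided decomposition, and $\fro{V_\infty}$ and $1/\sigma(V_\infty)$ are bounded independently of $n$. Moreover $\ninf{V_t-V_\infty}\lesssim(7/8)^t$.

\emph{Step 4: the sampled iteration.} By~\eqref{eq:b3}, the sampled and fully observed gradients at $V_t$ differ by $\lesssim n^{-1/4}$ in $\ninf\cdot$. By~\eqref{eq:b1} and~\eqref{eq:b2}, $\grad f$ has Lipschitz constant $\lesssim1$ for this norm within distance $1$ of $V_t$. Together with~\eqref{eq:warm}, this gives
\[
\ninf{U_{q+t}-V_t}\leq(\log n)^{O(t)}n^{-\gamma/4}\leq n^{-\gamma/5}\qquad\text{for }t\leq t_1=\lceil C'\log\log n\rceil,
\]
for any fixed $C'$ and large $n$. Up to that time the tensor error is $O((7/8)^t)$. For large $C'$ we also have $\ninf{U_{q+t_1}-V_\infty}\leq\Lambda^{-C_0}$. Proposition~\ref{prop:local} then applies with $\Us=V_\infty$, and with $\theta$ bounded below independently of $n$.
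\end{proof}

\section{Conclusion}\label{sec:concl}
We have shown that Riemannian preconditioned gradient descent completes incoherent tensors of low Tucker rank exactly with an overestimated rank parameter. Within the range of Theorem~\ref{thm:main}, overestimation affects neither the sample size nor the convergence rate. The surplus columns let one factor hold a random component that makes the completion locally unique, and the shift $\delta$ keeps the metric nondegenerate at the limit.

Some questions remain open. Every real $r\times r\times r$ core has CP rank at most $r^2/3+O(r^{3/2})$~\cite{BM}, while our recovery guarantees start at $R=2r^2$. The experiments of~\cite{DGGG} suggest that recovery often occurs closer to the parameter count. We have also not treated noisy observations, or Gaussian initial points with equal variances and a constant stepsize.

\appendix
\section{Proof of Lemma~\ref{lem:rigid}}\label{app:rigid}
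Multiplying $X^{(i)}$ on the left by $S_i^{-1/2}$ changes neither $\row X^{(i)}$ nor $\Pi$, and it changes $\nu$ by a factor $\lesssim1$. So assume that $S_i=I$. Write $x=(x^{(2)},\dots,x^{(k)})$ for the variables, and $x_1,\dots,x_R$ for the sample points given by the columns.

\emph{A sampling inequality.} Let $\mathcal Q$ be a fixed space of polynomials of degree at most $2k$, of dimension $d\leq R$. Outside an event whose probability is any prescribed negative power of $\Lambda$,
\begin{equation}\label{eq:norming}
(\mathbb E\psi^2)^{1/2}\lesssim\max_l|\psi(x_l)|\qquad\text{for all }\psi\in\mathcal Q .
\end{equation}
We use the leave-one-out distance, as in~\cite{BCPV}. Consider the $d\times d$ matrix of values of an orthonormal basis of $\mathcal Q$ at $x_1,\dots,x_d$. The distance from row $l$ to the span of the other rows is at least $|\psi_l(x_l)|$, where $\psi_l\in\mathcal Q$ has unit norm and depends only on the other points. By Carbery--Wright, all these distances exceed $\tau$ with probability $1-O(d\tau^{1/(2k)})$. The smallest singular value is then at least $\tau/\sqrt d$. Take $\tau=\Lambda^{-C}$.

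Let $\mathcal F$ be the $D$-dimensional space of multilinear forms in $x$. Then $\row\tilde K=\{(\phi(x_l))_l:\phi\in\mathcal F\}$, and~\eqref{eq:norming} for $\mathcal F$ gives $1/\sigma_D(\tilde K)\lesssim1$.

Fix $i\geq2$, and let $y_s$ denote the coordinates of $\bigotimes_{j\neq1,i}x^{(j)}$, which are monomials. We may assume~\eqref{eq:norming} for all the spaces $y_s\mathcal F+y_t\mathcal F$, since there are $\lesssim1$ of them and each has dimension at most $2D\leq R$. We may also assume that $\|x_l\|\lesssim1$ and $1/|y_1(x_l)|\lesssim1$ for all $l$.

\emph{The distance bound.} Let $\eta=\fro{\tilde K_i\diag(v)\Pi}$. Each row of $\tilde K_i\diag(v)$ is within $\eta$ of $\row\tilde K$. So there are forms
\[
\phi_s=\sum_t\langle m_{st},x^{(i)}\rangle y_t\in\mathcal F\qquad\text{with}\qquad|v_ly_s(x_l)-\phi_s(x_l)|\leq\eta\quad\text{for all }s,l .
\]
For $s\neq t$, the polynomial $\psi_{st}=y_t\phi_s-y_s\phi_t$ has size $\lesssim\eta$ at every $x_l$. By~\eqref{eq:norming}, its $L^2$ norm is $\lesssim\eta$. It is homogeneous, so its monomial coefficients are its Hermite coefficients of top degree, and these too have size $\lesssim\eta$.

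The monomial $y_s$ does not divide $y_t^2$. The coefficient of $y_t^2$ in $\psi_{st}$ is therefore $\langle m_{st},x^{(i)}\rangle$, and so $\|m_{st}\|\lesssim\eta$ for $s\neq t$. Taking $s=1$ gives
\[
\bigl|v_l-\langle m_{11},x_l^{(i)}\rangle\bigr|\,|y_1(x_l)|\lesssim\eta\qquad\text{for all }l .
\]
Hence $\dist(v,\row X^{(i)})\lesssim\eta$. \qed

\section{Proof of Lemma~\ref{lem:spec}}\label{app:spec}
Fix $i$ and scale $T$ so that $\sigma_{\max}=1$. Let $t_j,y_j,y_j'$ be the columns of $T_{(i)},(Y_1)_{(i)},(Y_2)_{(i)}$. The matrix $\hat G=\sum_jy_jy_j'^\top$ is a sum of independent terms, with mean $G=T_{(i)}T_{(i)}^\top$. We have
\[
\mathbb E\|y_j'\|^2=\|t_j\|^2/p',\qquad\mathbb Ey_jy_j^\top\preceq t_jt_j^\top+\diag(t_j)^2/p'.
\]
By~\eqref{eq:inc}, the variance parameter is at most $v=\zeta^{k-1}/p'+\zeta^k/p'^2$.

By the scalar Bernstein inequality, each of $\|y_j\|^2$ and $\|y_j'\|^2$ exceeds
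\[
b=O\bigl(\zeta^{k-1}/p+\zeta^kp^{-2}\log n\bigr)
\]
with probability at most $n^{-10k}$. Replace such vectors by zero. With probability $1-n^{-3}$ this changes nothing. It preserves the variance bound, and it moves the mean by at most $1/n$, because $\|y_j\|^2\leq p'^{-2}\leq9n^k$ always. The matrix Bernstein inequality now gives, with probability $1-n^{-2}$,
\[
\|\hat G-G\|=O\bigl(\sqrt{v\log n}+b\log n+1/n\bigr).
\]
By hypothesis, $\zeta^k/p^2\leq(C\kappa^2\log n)^{-2}$ and $\zeta^{k-1}/p\leq\sqrt\zeta\lesssim n^{-1/2}$. For large $C$ and small $c$, it follows that $\|\hat G-G\|\leq1/(10\kappa^2)=\sigma_{\min}^2/10$.

Let $Q$ be the matrix of singular vectors before trimming. Since $R\geq r_i$,
\[
\|(I-QQ^\top)\hat G\|=\sigma_{R+1}(\hat G)\leq\sigma_{\min}^2/10 .
\]
Hence $\|(I-QQ^\top)G\|\leq\sigma_{\min}^2/5$, so $\|(I-QQ^\top)W_i\|\leq1/5$ and $\sigma_{r_i}(W_i^\top Q)\geq4/5$. At most $Rn^{3/4}$ rows are trimmed. This changes $W_i^\top Q$ by at most $(\zeta Rn^{3/4})^{1/2}\lesssim n^{-1/8}$ in norm. A union bound over $i$ completes the proof. \qed

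\end{document}
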